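\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\clip}{clip}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{ResAdaGrad: Full-Matrix Regret on the Best Subspace,\\ Diagonal Regret on the Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CompAdaGrad adapts with a full matrix on a random $k$-dimensional subspace of $\real^n$ and coordinate by coordinate on its complement. Later sketching methods learn the subspace from the gradients, but their guarantees give up the coordinatewise adaptation. We introduce ResAdaGrad, a deterministic method that learns the subspace and keeps this adaptation. Its regret is at most a full-matrix term for the best rank-$k$ part of the gradient matrix, chosen in hindsight, plus a constant times the diagonal AdaGrad bound for what remains. An update takes amortized time $O(nk)$. We also give a version that needs no tuning and competes with every comparator in $\real^n$. On an explicit example its regret is $O(\log T)$, while every coordinatewise method, and every method that predicts in the span of past gradients, either has regret $\Omega(\sqrt T)$ or can be forced to incur that much against the origin. The second class includes full-matrix AdaGrad and its Frequent Directions sketches of any size.
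\end{abstract}

\section{Introduction}

Gradients in high-dimensional learning problems often have two kinds of structure at once. A few dense factors correlate the coordinates, and the part left over is sparse or very unevenly scaled. Full-matrix methods such as the Online Newton Step \citep{hazan07} exploit the first kind. Diagonal AdaGrad \citep{duchi11,mcmahan10} exploits the second.

CompAdaGrad \citep{mehta16} was designed to exploit both. It regularizes with a full matrix on a $k$-dimensional subspace and with a diagonal matrix on the complement. However, the subspace is drawn at random before any gradient is seen, so it has no reason to contain the dense factors.

Another line of work learns the subspace with the Frequent Directions sketch \citep{liberty13,ghashami16}. It includes Sketched Online Newton \citep{luo16}, MetaGrad Sketch \citep{vanerven21}, Sketchy \citep{feinberg23}, and Follow-the-Sketchy-Leader \citep{yang26}. In the versions that have regret bounds, everything outside the sketch is regularized by a multiple of the identity, and the residual is measured in a Euclidean norm. \citet{luo16} suggested using diagonal adaptation outside the sketch and tested a rescaling heuristic, without a regret bound for it. Two other methods do retain a diagonal guarantee. That of \citet{cutkoskysarlos19} improves it to a full-matrix guarantee once the comparator's gain exceeds the diagonal bound, and that of \citet{cutkosky19} obtains the better of two given guarantees. In both, the diagonal term is computed from the entire gradient, dense factors included.

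Can an efficient method pay the diagonal price only for what the best low-rank approximation leaves unexplained? We show that it can. Let $Z\in\real^{T\times n}$ have the gradients as rows, normalized so that $\|g_t\|_1\le 1$, and let $\|\cdot\|_{2,1}$ be the sum of the Euclidean norms of the columns. For all $u\in\real^n$ and all $L$ of rank at most $k$ simultaneously, we obtain regret
\[
\tilde O\Bigl(1+\sqrt{k\textstyle\sum_t\langle g_t,u\rangle^2}+k\|u\|_\infty\Bigr)
+O\bigl(\|u\|_\infty\|Z-L\|_{2,1}\bigr),
\]
where $\tilde O$ hides logarithmic factors. We know of no earlier bound of this form, even for methods that store an $n\times n$ matrix. The result rests on three ideas.
\begin{enumerate}
\item Each coordinate's learning rate is set from the part of its gradient history that the sketch fails to explain.
\item The sketch is compressed in the metric defined by these learning rates. Although the rates and the sketch determine each other, together they come within a constant factor of the best $\|\cdot\|_{2,1}$ residual.
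\item The unexplained parts need only be known up to a factor of two, which allows them to be maintained in amortized time $O(nk)$.
\end{enumerate}

Section~\ref{sec:method} derives the method, and Section~\ref{sec:regret} states its regret bounds. Section~\ref{sec:comp} treats the running time. Section~\ref{sec:examples} gives separations from earlier methods and a lower bound. The proofs are in the appendix.

\section{AdaGrad: The Compressed, the Sketched, and the Residual}
\label{sec:method}

\paragraph{Notation.}
We write $\|x\|_A^2=x^\top Ax$, and $\|\cdot\|_\Fr$ and $\|\cdot\|_\op$ for the Frobenius and operator norms. The standard basis vectors are $e_j$. The matrix $Z$ has rows $g_1^\top,\dots,g_T^\top$, and $G_T=Z^\top Z$. For an orthogonal projector $P$, let $P^\perp=I-P$.

\paragraph{Online Convex Optimization game.}
Fix a convex regularizer $\varphi:\real^n\to[0,\infty)$ with $\varphi(0)=0$. In round $t$, Learner plays $x_t\in\real^n$ and then receives a subgradient $g_t$ of a convex loss $f_t$ at $x_t$. The loss may depend on $x_1,\dots,x_t$. The regret against $u$ is at most its linearization:
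\[
\regret_T(u):=\sum_{t=1}^T\bigl(f_t(x_t)+\varphi(x_t)-f_t(u)-\varphi(u)\bigr)
\le\sum_{t=1}^T\bigl(\langle g_t,x_t-u\rangle+\varphi(x_t)-\varphi(u)\bigr)=:\tilde\regret_T(u).
\]
Given matrices $A_t\succ0$, composite mirror descent starts at $x_1=0$ and sets
\begin{equation}\label{eq:update}
x_{t+1}=\argmin_x\Bigl\{\langle g_t,x\rangle+\varphi(x)+\tfrac12\|x-x_t\|_{A_t}^2\Bigr\}.
\end{equation}
CompAdaGrad builds $A_t$ from a full block on the range of $P$ and a diagonal matrix restricted to the range of $P^\perp$. There $P$ projects onto the row space of a $k\times n$ subsampled randomized Hadamard transform (SRHT). Sketched Online Newton uses $A_t=\delta I+\gamma S^\top S$, where $S$ is a sketch of the gradients.

\paragraph{ResAdaGrad.}
The parameters are an integer $1\le k\le n$ and numbers $\eta,\gamma,\delta>0$. Put $\ell=16k$. The \emph{state} consists of a sketch $S$ with $n$ columns and at most $2\ell$ rows, a vector $c\in[0,\infty)^n$ recording what the sketch has discarded, and a matrix $D=\diag(d_1,\dots,d_n)$. Initially $S$ has no rows, $c=0$, and $D=\delta I$. Define
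\[
M=I+\gamma SD^{-1}S^\top,\qquad \Phi=S^\top M^{-1}S,\qquad q_j=c_j+\Phi_{jj}.
\]
The formula for the optimal value of a ridge regression gives
\begin{equation}\label{eq:ridge}
x^\top\Phi x=\min_y\bigl\{\|Sx-Sy\|_2^2+\gamma^{-1}\|y\|_D^2\bigr\}.
\end{equation}
Thus $q_j$ is the energy of coordinate $j$ that has been discarded or that ridge regression on the sketch leaves unexplained. Diagonal AdaGrad sets $\eta^2d_j^2$ to the total energy of the coordinate, and we use $q_j$ in its place. Call a state \emph{balanced} if
\begin{align}
q_j&\le\eta^2d_j^2&&\text{for all }j,\label{eq:upper}\\
q_j&\ge\eta^2d_j^2/8&&\text{for all $j$ with }d_j>\delta.\label{eq:lower}
\end{align}
The method uses two operations.
\begin{description}
\item[Balance.] Increase entries of $D$, in any way, so that the state becomes balanced.
\item[Shrink.] Write $D^{-1/2}S^\top SD^{-1/2}=\sum_i\lambda_iv_iv_i^\top$ with orthonormal $v_i$ and $\lambda_1\ge\lambda_2\ge\cdots$, padding the eigenvalues with zeros if needed. Put
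\[
\rho=\min\Bigl\{\lambda_\ell,\frac1{2\gamma}\Bigr\},\qquad
E=D^{1/2}\Bigl(\sum_i\min\{\lambda_i,\rho\}\,v_iv_i^\top\Bigr)D^{1/2}.
\]
Replace $S$ by the matrix with rows $\sqrt{\lambda_i-\rho}\;v_i^\top D^{1/2}$ for $\lambda_i>\rho$. This subtracts $E$ from $S^\top S$. Add $E_{jj}$ to $c_j$ for each $j$.
\end{description}
On receiving $g_t$, ResAdaGrad takes three steps.
\begin{enumerate}
\item If $S$ has $2\ell$ rows, repeat Shrink followed by Balance until it has fewer than $\ell$ rows.
\item Append the row $g_t^\top$ to $S$, and Balance. Call the resulting matrices $S_t$ and $D_t$.
\item Perform the update \eqref{eq:update} with $A_t=D_t+\gamma S_t^\top S_t$.
\end{enumerate}
Lemma~\ref{lem:state} shows that Balance is always possible and that step~1 terminates.

Shrink is the Frequent Directions step, taken in the metric $D$ and with a cap on $\rho$. When $c=0$, the equations $q_j=\eta^2d_j^2$ are a ridge version of those defining the $\ell_1$ Lewis weights of the columns of $S$ \citep{cohen15}. Related scores have been used for $\|\cdot\|_{2,1}$ subspace approximation by sampling \citep{woodruff24}.

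\paragraph{Clipped specialization.}
When $\varphi=0$ we can keep the iterates bounded without solving a projection problem. Let $\clip(y)$ truncate each coordinate of $y$ to $[-\eta,\eta]$. \emph{Clipped ResAdaGrad} starts from $y=x_t-A_t^{-1}g_t$, repeats
\begin{equation}\label{eq:clip}
y\leftarrow y-A_t^{-1}D_t\bigl(y-\clip(y)\bigr)\qquad\text{while }\|y\|_\infty>2\eta,
\end{equation}
and then sets $x_{t+1}=y$. Approximately feasible projections with an amortized cost appear in \citet{garber23}, and an enlarged domain is used for a similar purpose by \citet{wang26}. Here it is condition \eqref{eq:upper} that makes the iteration effective in the $\ell_\infty$ norm.

\section{Regret Bounds}
\label{sec:regret}

We first recall the bound to be improved, in our notation.

\begin{theorem}[\citealp{mehta16}, Theorem 3]\label{thm:comp}
Against a best fixed action $u$, CompAdaGrad with parameters $\eta,\delta>0$ and $x_1=0$ has regret at most
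\begin{equation}\label{eq:comp}
\begin{split}
\frac{\delta}{2\eta}\|u\|_2^2
&+\Bigl(\eta+\frac{\max_t\|P(u-x_t)\|_2^2}{2\eta}\Bigr)\tr\bigl((PG_TP)^{1/2}\bigr)\\
&+\Bigl(\eta+\frac{\max_t\|P^\perp(u-x_t)\|_\infty^2}{2\eta}\Bigr)\|ZP^\perp\|_{2,1}.
\end{split}
\end{equation}
\end{theorem}

The closest result with a learned subspace concerns losses satisfying
\begin{equation}\label{eq:curv}
f_t(u)\ge f_t(x_t)+\langle g_t,u-x_t\rangle+\tfrac\gamma2\langle g_t,u-x_t\rangle^2,
\end{equation}
as Lipschitz exp-concave losses on bounded sets do for a suitable $\gamma$ \citep{hazan07}. For linear prediction with such losses, Theorem~3 of \citet{luo16} with sketch size $2k$ gives regret
\begin{equation}\label{eq:son}
O\Bigl(\delta\|u\|_2^2+\frac k\gamma\log\Bigl(1+\frac{\gamma\|Z\|_\Fr^2}{k\delta}\Bigr)+\frac{\|Z-L\|_\Fr^2}{\delta}\Bigr)
\end{equation}
for every $L$ of rank at most $k$.

Our main theorem lets $L$ be chosen in hindsight and charges each coordinate the smaller of the two residual prices. Let $\sigma_j$ be the Euclidean norm of column $j$ of $Z-L$, and define
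\[
\res(L)=\sum_{j=1}^n\min\Bigl\{\eta\sigma_j,\frac{\sigma_j^2}{\delta}\Bigr\}
\le\min\Bigl\{\eta\|Z-L\|_{2,1},\frac{\|Z-L\|_\Fr^2}{\delta}\Bigr\}.
\]

\begin{theorem}\label{thm:main}
For every $u\in\real^n$, every $r\in\{0,\dots,k\}$, and every $L\in\real^{T\times n}$ of rank at most $r$, ResAdaGrad satisfies
\begin{equation}\label{eq:main}
\begin{split}
\tilde\regret_T(u)\le{}&\frac\delta2\|u\|_2^2+\frac\gamma2\sum_{t=1}^T\langle g_t,x_t-u\rangle^2
+\frac r{2\gamma}\log\Bigl(1+\frac{\gamma\|Z\|_\op^2}{\delta}\Bigr)\\
&+\Bigl(18+\frac{8\Delta^2}{\eta^2}\Bigr)\Bigl(\frac r\gamma+\res(L)\Bigr),
\end{split}
\end{equation}
where $\Delta=\max_{t\le T}\|x_t-u\|_\infty$. Clipped ResAdaGrad satisfies the same bound whenever $\|u\|_\infty\le\eta$, and then $\Delta\le3\eta$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Taking $L=ZP$ gives a residual term of at most $(18\eta+8\Delta^2/\eta)\|ZP^\perp\|_{2,1}$. This has the form of the last term of \eqref{eq:comp}, but it holds for every projector of rank at most $k$ at once. The trace term of \eqref{eq:comp}, typically of order $\sqrt T$, is replaced by second-order terms. Under \eqref{eq:curv} the sum of squares cancels, and substituting into \eqref{eq:main} gives the following.

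\begin{corollary}\label{cor:curv}
Run clipped ResAdaGrad with $\delta=1/(\gamma n\eta^2)$. If $\|u\|_\infty\le\eta$ and \eqref{eq:curv} holds for all $t$, then for every $L$ of rank at most $r\le k$,
\[
\regret_T(u)\le\frac{1+180r+r\log\bigl(1+n\gamma^2\eta^2\|Z\|_\op^2\bigr)}{2\gamma}+90\,\eta\,\|Z-L\|_{2,1}.
\]
\end{corollary}

After $\delta$ is tuned, the residual term in \eqref{eq:son} is of order $\|u\|_2\|Z-L\|_\Fr$. At a vertex of the cube $[-\eta,\eta]^n$, our term $\eta\|Z-L\|_{2,1}$ is never larger than this and can be smaller by a factor of $\sqrt n$.

For general convex losses, we can remove both the tuning and the dependence of the bound on the iterates. We run copies of clipped ResAdaGrad on a grid of parameters, as MetaGrad does with its experts \citep{vanerven21}, and combine them by the betting reduction of \citet{cutkosky18}.

\begin{theorem}\label{thm:free}
Let $\varphi=0$ and suppose $\|g_t\|_1\le1$ for all $t$. There is a deterministic algorithm, given only $n$, $k$, and $T$, that runs $O(\log(2T)\log(2nT))$ copies of clipped ResAdaGrad and has the following guarantee. For every $u\in\real^n$ and every decomposition $Z=L+Y+R$ with $L$ of rank at most $r\le k$,
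\[
\regret_T(u)\le1+C\Bigl(\sqrt{K\,u^\top G_Tu}+K\|u\|_\infty+\|u\|_2\|Y\|_\Fr+\|u\|_\infty\|R\|_{2,1}\Bigr),
\]
where $C$ is an absolute constant and $K=(r+1)\log(3nT)+\log(1+\|u\|_\infty)$.
\end{theorem}

The proof is in Appendix~\ref{app:free}. Up to logarithmic factors and the additive terms $1+K\|u\|_\infty$, the three extreme decompositions recover known bounds.
\begin{itemize}
\item $R=Z$ gives the diagonal AdaGrad bound $\|u\|_\infty\|Z\|_{2,1}$.
\item $Y=Z$ gives $\|u\|_2\|Z\|_\Fr$. This is at most $\|u\|_2\tr(G_T^{1/2})$, the leading term for full-matrix AdaGrad, Sketchy, and Follow-the-Sketchy-Leader.
\item $L=Z$, when $Z$ has rank $r\le k$, gives the full-matrix bound $\sqrt{r\,u^\top G_Tu}$ \citep{cutkosky18,cutkosky20}.
\end{itemize}
The improvement comes from decompositions that use both $L$ and $R$.

Our bounds use unprojected distances, so they do not dominate \eqref{eq:comp} term by term on every sequence. Section~\ref{sec:examples} shows that projected comparator norms are unattainable once $P$ is chosen in hindsight. It also shows that, on linear losses fixed in advance, \eqref{eq:comp} is with high probability no better than the diagonal AdaGrad bound, up to a constant.

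\section{Computations}
\label{sec:comp}

Computing every $q_j$ from its definition takes time $O(nk^2)$, and a change to a single $d_j$ can alter all of them. We therefore maintain a matrix $N$ with $N\preceq M^{-1}\prec2N$ and balance using the estimates of $q_j$ that it provides. We correct $N$ in one direction at a time, and only when this relation is about to fail. Each correction doubles $\det N$, which limits their number to $T$.

We count arithmetic operations and, as usual, charge $O(nk^2)$ for the singular value decomposition of an $O(k)\times n$ matrix.

\begin{theorem}\label{thm:time}
Suppose $\gamma\eta\|g_t\|_1\le1$ for all $t$. ResAdaGrad with $\varphi(x)=\frac\lambda2\|x\|_2^2$, for any $\lambda\ge0$, and clipped ResAdaGrad can each be run for $T$ rounds in memory $O(nk)$ and total time
\[
O\Bigl(Tnk+nk^2\log\Bigl(2+\frac{\|Z\|_\Fr}{\eta\delta}\Bigr)\Bigr).
\]
\end{theorem}

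The proof is in Appendix~\ref{app:time}. The hypothesis holds for every copy used in Theorem~\ref{thm:free}. Once $T$ exceeds $k$ times the logarithm, the cost is $O(nk)$ per round, as for the fast Frequent Directions methods. For comparison, CompAdaGrad's squared $\ell_2$ update takes time $O(nk\log k+k^3)$, though it needs less memory. Theorem~\ref{thm:main} also covers the $\ell_1$ regularizer, but we make no claim about the time needed to solve \eqref{eq:update} in that case.

\section{Examples}
\label{sec:examples}

In this section $\varphi=0$ and $f_t(x)=\langle g_t,x\rangle$. The two propositions are proved in Appendix~\ref{app:examples}.

\paragraph{A random subspace.}
When $k\ll n$, an SRHT is unlikely to remove much from a fixed gradient matrix, even one of rank one.

\begin{proposition}\label{prop:srht}
Fix $Z$ and $u$. With probability at least $1-16k/n$ over the SRHT, the quantity \eqref{eq:comp} is at least $\frac13\|u\|_\infty\|Z\|_{2,1}$ for all $\eta,\delta>0$.
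\end{proposition}

\paragraph{Dense factors and rare features.}
Let $T\ge4$ be a power of two, $n=T^2$, and $u=(1,-1,\dots,1,-1)$. With independent uniform signs $\epsilon_t$, set
\begin{equation}\label{eq:example}
g_t=\frac13\Bigl(\frac{\epsilon_t}{n}\mathbf 1-\frac{u}{n\sqrt T}+\frac{e_t}{T}\Bigr).
\end{equation}
Then $\|g_t\|_1\le1$ and $u^\top G_Tu\le1$. The first two terms form a matrix $L$ of rank at most two, and $\|Z-L\|_{2,1}=1/3$. Theorem~\ref{thm:free} with $k=2$ therefore gives $\regret_T(u)=O(\log T)$. Since $\|Z\|_{2,1}=\Theta(\sqrt T)$, Proposition~\ref{prop:srht} shows that CompAdaGrad's bound is $\Omega(\sqrt T)$ with high probability when $k\ll n$.

For two broad classes of methods, the gap is in the regret itself. Call a deterministic method a \emph{span method} if $x_t$ always lies in the span of $g_1,\dots,g_{t-1}$. When run from the origin without projections, gradient descent, full-matrix AdaGrad, the Online Newton Step, and their Frequent Directions versions are span methods. Call a deterministic method \emph{coordinatewise} if $x_{t,j}$ depends on the gradients only through their $j$th coordinates, as in diagonal AdaGrad. Finally, call a method \emph{$b$-safe} if $\regret_T(0)\le b$ on every linear sequence with $\|g_t\|_1\le1$. The algorithm of Theorem~\ref{thm:free} is $1$-safe.

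\begin{proposition}\label{prop:sep}
Let $b>0$. Suppose Learner plays the sum of the predictions of a $b$-safe span method and a $b$-safe coordinatewise method, either of which may be identically zero. On the sequence \eqref{eq:example}, $\regret_T(u)\ge\sqrt T/3-536\,b$ with probability at least $1/2$.
\end{proposition}

Hence no such method satisfies the bound of Theorem~\ref{thm:free}, whatever its memory or tuning.

\paragraph{Independent signs.}
Both main terms of Theorem~\ref{thm:free} are needed. Let $r$ divide $T$, let $n=r+T$, and let $0\le\beta\le T$. Take $g_t=\frac12\epsilon_te_{j(t)}+\frac{\beta}{2T}\epsilon_t'e_{r+t}$, where $j(t)$ cycles through $1,\dots,r$ and all signs are independent and uniform. Every algorithm has expected loss zero. By Khintchine's inequality, the best $u\in\{\pm1\}^n$ in hindsight then gives
\[
\Ex\,\regret_T(u)=\Ex\Bigl\|\sum_tg_t\Bigr\|_1\ge\sqrt{rT/8}+\beta/2.
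\]
Here $u^\top G_Tu\le T$, and keeping the first $r$ columns as $L$ gives $\|Z-L\|_{2,1}=\beta/2$. So Theorem~\ref{thm:free} is tight on this family up to logarithmic factors.

Now take $\beta=0$ and drop the last $T$ coordinates. The projector $P=I-uu^\top/r$ has $Pu=0$ and $\|ZP^\perp\|_{2,1}=\sqrt T/2$. Thus every algorithm must exceed
\[
\min_P\Bigl\{\|Pu\|_2\tr\bigl((PG_TP)^{1/2}\bigr)+\|P^\perp u\|_\infty\|ZP^\perp\|_{2,1}\Bigr\}
\]
by a factor of at least $\sqrt{r/2}$ on some sequence.

\section{Conclusion}

ResAdaGrad combines full-matrix and diagonal adaptation as CompAdaGrad set out to do, with the random subspace replaced by the best one in hindsight. Learning the subspace costs a constant factor in the residual term, and the amortized time per round is $O(nk)$. We have not optimized the constants, including the sketch size $32k$, and we have run no experiments. Two questions remain. One is whether the same guarantee is possible with $o(nk)$ memory. The other is whether an efficient method can replace $\|u\|_\infty\sum_j\sigma_j$ by $\sum_j|u_j|\sigma_j$, which is possible up to logarithmic factors when $L=0$ \citep{cutkosky18}.

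\begin{thebibliography}{99}
\small
\bibitem[Cohen and Peng(2015)]{cohen15}
M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}, 2015.

\bibitem[Cutkosky(2019)]{cutkosky19}
A.~Cutkosky. Combining online learning guarantees. In \emph{COLT}, 2019.

\bibitem[Cutkosky(2020)]{cutkosky20}
A.~Cutkosky. Better full-matrix regret via parameter-free online learning. In \emph{NeurIPS}, 2020.

\bibitem[Cutkosky and Orabona(2018)]{cutkosky18}
A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In \emph{COLT}, 2018.

\bibitem[Cutkosky and Sarlos(2019)]{cutkoskysarlos19}
A.~Cutkosky and T.~Sarlos. Matrix-free preconditioning in online learning. In \emph{ICML}, 2019.

\bibitem[Duchi et~al.(2011)]{duchi11}
J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12:2121--2159, 2011.

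\bibitem[Feinberg et~al.(2023)]{feinberg23}
V.~Feinberg, X.~Chen, Y.~J. Sun, R.~Anil, and E.~Hazan. Sketchy: Memory-efficient adaptive regularization with Frequent Directions. In \emph{NeurIPS}, 2023.

\bibitem[Garber and Kretzu(2023)]{garber23}
D.~Garber and B.~Kretzu. Projection-free online exp-concave optimization. arXiv:2302.04859, 2023.

\bibitem[Ghashami et~al.(2016)]{ghashami16}
M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. \emph{SIAM Journal on Computing}, 45(5):1762--1792, 2016.

\bibitem[Hazan et~al.(2007)]{hazan07}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Liberty(2013)]{liberty13}
E.~Liberty. Simple and deterministic matrix sketching. In \emph{KDD}, 2013.

\bibitem[Luo et~al.(2016)]{luo16}
H.~Luo, A.~Agarwal, N.~Cesa-Bianchi, and J.~Langford. Efficient second order online learning by sketching. In \emph{NIPS}, 2016. arXiv:1602.02202.

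\bibitem[McMahan and Streeter(2010)]{mcmahan10}
H.~B. McMahan and M.~Streeter. Adaptive bound optimization for online convex optimization. In \emph{COLT}, 2010.

\bibitem[Mehta et~al.(2016)]{mehta16}
N.~A. Mehta, A.~Rendell, A.~Varghese, and C.~Webers. CompAdaGrad: A compressed, complementary, computationally-efficient adaptive gradient method. arXiv:1609.03319, 2016.

\bibitem[van Erven et~al.(2021)]{vanerven21}
T.~van Erven, W.~M. Koolen, and D.~van der Hoeven. MetaGrad: Adaptation using multiple learning rates in online learning. \emph{JMLR}, 22, 2021.

\bibitem[Wang et~al.(2026)]{wang26}
Y.-H. Wang, P.~Zhao, and Z.-H. Zhou. A simple, optimal and efficient algorithm for online exp-concave optimization. In \emph{COLT}, 2026. arXiv:2512.23190.

\bibitem[Woodruff and Yasuda(2024)]{woodruff24}
D.~P. Woodruff and T.~Yasuda. Ridge leverage score sampling for $\ell_p$ subspace approximation. arXiv:2407.03262, 2024.

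\bibitem[Yang et~al.(2026)]{yang26}
S.~Yang, Y.~Wan, Y.~Wang, and L.~Zhang. Efficient preconditioned optimization methods with Frequent Directions. arXiv:2610.16792, 2026. Preliminary version in \emph{ICML}, 2025.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Properties of the operations}

By \eqref{eq:ridge}, $\Phi$ is nondecreasing in $S^\top S$ and in $D$ in the semidefinite order. Taking $y=0$ and $y=x$ there gives
\begin{equation}\label{eq:phi}
0\preceq\Phi\preceq S^\top S,\qquad\Phi\preceq D/\gamma.
\end{equation}
By definition, every Shrink satisfies
\begin{equation}\label{eq:fd}
0\preceq E\preceq\rho D,\qquad\tr(D^{-1}E)\ge\ell\rho.
\end{equation}

\begin{lemma}\label{lem:state}
Appending a row or increasing $D$ does not decrease any $q_j$. Shrink replaces $q_j$ by a value in $[q_j,2q_j]$. Every Balance called by ResAdaGrad is possible, and step~1 terminates.
\end{lemma}

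\begin{proof}
The first claim is the monotonicity of $\Phi$.

For the second, let $h(\lambda)=\lambda/(1+\gamma\lambda)$, so that $q_j=c_j+d_j\sum_ih(\lambda_i)v_{i,j}^2$. In this expression Shrink replaces $h(\lambda_i)$ by $h(\lambda_i-a_i)+a_i$, where $a_i=\min\{\lambda_i,\rho\}$. The new value is at least $h(\lambda_i)$ because $h$ is $1$-Lipschitz. If $\gamma\lambda_i\le1$, it is at most $\lambda_i\le2h(\lambda_i)$. If $\gamma\lambda_i>1$, then $a_i\le1/(2\gamma)\le h(\lambda_i)$, so it is again at most $2h(\lambda_i)$.

Appending and shrinking therefore preserve \eqref{eq:lower}. To balance, repeatedly double any $d_j$ that violates \eqref{eq:upper}. This preserves \eqref{eq:lower}, and it stops because $q_j\le c_j+(S^\top S)_{jj}$.

Finally, a Shrink with $\rho=\lambda_\ell$ leaves fewer than $\ell$ rows. Any other Shrink lowers $\tr(SD^{-1}S^\top)$ by at least $\ell/(2\gamma)$, and Balance does not raise this trace. So step~1 terminates.
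\end{proof}

\begin{lemma}\label{lem:clip}
Let $\|u\|_\infty\le\eta$. No pass through \eqref{eq:clip} increases $\|y-u\|_{A_t}^2$, and every pass except the last lowers it by at least $1/\gamma$. In particular, the loop terminates.
\end{lemma}

\begin{proof}
Drop the index $t$. Put $z=y-\clip(y)$ and $y'=y-A^{-1}Dz$. We have $z_j(y_j-u_j)\ge z_j^2$ for each $j$, and $DA^{-1}D\preceq D$. Hence
\[
\|y'-u\|_A^2=\|y-u\|_A^2-2\langle Dz,y-u\rangle+z^\top DA^{-1}Dz\le\|y-u\|_A^2-\|z\|_D^2.
\]
The Woodbury identity gives $A^{-1}=D^{-1}-\gamma D^{-1}\Phi D^{-1}$, so $y'=\clip(y)+\gamma D^{-1}\Phi z$. By Cauchy--Schwarz, \eqref{eq:upper}, and \eqref{eq:phi},
\[
\frac{\gamma|(\Phi z)_j|}{d_j}\le\frac{\gamma\sqrt{\Phi_{jj}}\sqrt{z^\top\Phi z}}{d_j}\le\eta\sqrt\gamma\,\|z\|_D.
\]
If $\|z\|_D^2\le1/\gamma$, then $\|y'\|_\infty\le2\eta$ and the pass is the last.
\end{proof}

\subsection{Proof of the regret bound}
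\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We start with the standard mirror descent inequality \citep{duchi11}. The objective in \eqref{eq:update} is $1$-strongly convex with respect to $\|\cdot\|_{A_t}$. Compare its values at $x_{t+1}$ and $u$, and use $\langle g_t,x_t-x_{t+1}\rangle-\frac12\|x_t-x_{t+1}\|_{A_t}^2\le\frac12\|g_t\|_{A_t^{-1}}^2$. This gives
\[
\langle g_t,x_t-u\rangle+\varphi(x_{t+1})-\varphi(u)
\le\tfrac12\|g_t\|_{A_t^{-1}}^2+\tfrac12\|x_t-u\|_{A_t}^2-\tfrac12\|x_{t+1}-u\|_{A_t}^2.
\]
By Lemma~\ref{lem:clip}, the same holds for the clipped method when $\|u\|_\infty\le\eta$. Set $A_0=D_0=\delta I$. Since Shrink only decreases $S^\top S$,
\begin{equation}\label{eq:increment}
A_t-A_{t-1}\preceq\gamma g_tg_t^\top+D_t-D_{t-1}.
\end{equation}
Also $\sum_t\varphi(x_t)\le\sum_t\varphi(x_{t+1})$, because $\varphi(x_1)=0$. Summing over $t$ yields
\begin{equation}\label{eq:md}
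\tilde\regret_T(u)\le\frac\delta2\|u\|_2^2+\frac\gamma2\sum_t\langle g_t,x_t-u\rangle^2
+\frac{\Delta^2}2\tr(D_T-\delta I)+\frac12\sum_t\|g_t\|_{A_t^{-1}}^2.
\end{equation}
We bound the trace and the last sum in turn. Both are controlled by $U=\sum_jq_j/d_j$, evaluated in the final state.

\paragraph{The trace.}
Let $\bar E$ and $\bar\rho$ be the sums of $E$ and $\rho$ over all Shrink operations. In the final state, $G_T=S^\top S+\bar E$ and $c_j=\bar E_{jj}$. Put $B=\Phi+\bar E$. Since $D$ never decreases, \eqref{eq:phi} and \eqref{eq:fd} give
\[
B_{jj}=q_j,\qquad0\preceq B\preceq Z^\top Z,\qquad B\preceq(1/\gamma+\bar\rho)D.
\]
The second relation implies $B^{1/2}=XZ$ for some $X$ with $\|X\|_\op\le1$. Let $Q$ be the orthogonal projector onto the column space of $XL$, which has dimension at most $r$. Let $b_j=B^{1/2}e_j$. The third relation gives
\[
\sum_j\frac{\|Qb_j\|_2^2}{d_j}=\tr\bigl(QB^{1/2}D^{-1}B^{1/2}\bigr)\le r(1/\gamma+\bar\rho).
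\]
We bound the other component in two ways. First, $\|Q^\perp b_j\|_2=\|Q^\perp X(Z-L)e_j\|_2\le\sigma_j$. Second, $\|Q^\perp b_j\|_2\le\sqrt{q_j}\le\eta d_j$ by \eqref{eq:upper}. Together with $d_j\ge\delta$, these give $\|Q^\perp b_j\|_2^2/d_j\le\min\{\eta\sigma_j,\sigma_j^2/\delta\}$. Therefore
\begin{equation}\label{eq:U1}
U\le r/\gamma+r\bar\rho+\res(L).
\end{equation}

Next we show that $\ell\bar\rho\le8U$. Let $d_j^{(i)}$ be the value of $d_j$ used in the $i$th Shrink, and let $c_j^{(i)}$ be the value of $c_j$ just after it, with $c_j^{(0)}=0$. By \eqref{eq:fd},
\[
\ell\bar\rho\le\sum_j\sum_i\frac{c_j^{(i)}-c_j^{(i-1)}}{d_j^{(i)}}.
\]
If the final $d_j$ equals $\delta$, the inner sum is $c_j/d_j\le q_j/d_j$. Suppose instead that $d_j>\delta$. Every Shrink starts from a balanced state, so Lemma~\ref{lem:state} gives $c_j^{(i)}\le2\eta^2(d_j^{(i)})^2$. Using $(a-a')/\sqrt a\le2(\sqrt a-\sqrt{a'})$ for $a>a'\ge0$, we find that the inner sum is at most
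\[
\sqrt8\,\eta\sqrt{c_j}\le\sqrt8\,\eta\sqrt{q_j}\le8q_j/d_j,
\]
where the last step is \eqref{eq:lower}. This proves $\ell\bar\rho\le8U$.

Since $\ell=16k\ge16r$, we have $r\bar\rho\le U/2$. Now \eqref{eq:U1} and \eqref{eq:lower} give
\begin{equation}\label{eq:U2}
U\le2\bigl(r/\gamma+\res(L)\bigr),\qquad
\eta^2\tr(D_T-\delta I)\le\sum_{j:\,d_j>\delta}\eta^2d_j\le8U.
\end{equation}

\paragraph{The gradient norms.}
Define
\[
\Psi(S,c,D)=\frac1\gamma\log\det\bigl(I+\gamma SD^{-1}S^\top\bigr)+\sum_j\frac{c_j}{d_j}.
\]
By the Cauchy--Binet formula, the determinant is a nonnegative combination of the functions $\prod_{j\in\mathcal J}d_j^{-1}$ over subsets $\mathcal J\subseteq\{1,\dots,n\}$. These are log-convex, and so is their sum. Hence $\Psi$ is convex in $(d_1,\dots,d_n)$. Its partial derivatives are $-q_j/d_j^2$, so for diagonal $D'\succeq D$,
\begin{equation}\label{eq:convex}
\Psi(S,c,D)\le\Psi(S,c,D')+\Bigl(\max_j\frac{q_j}{d_j^2}\Bigr)\tr(D'-D),
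\end{equation}
where $q_j$ is evaluated at $(S,c,D)$.

Consider the potential $\Psi(S,c,D)+2\eta^2\tr(D-\delta I)$, which starts at zero. Shrink does not lower it: the sum $\sum_jc_j/d_j$ gains exactly what the eigenvalues $\lambda_i$ lose, and $\gamma^{-1}\log(1+\gamma\lambda)$ is $1$-Lipschitz in $\lambda$. After a Shrink we have $q_j\le2\eta^2d_j^2$, so by \eqref{eq:convex} the following Balance does not lower it either.

Step~2 moves from a balanced state $(S,c,D)$ to $(S_t,c,D_t)$. By \eqref{eq:convex}, the potential at $(S,c,D_t)$ is at least its value at $(S,c,D)$. Moreover,
\[
\Psi(S_t,c,D_t)-\Psi(S,c,D_t)=\frac1\gamma\log\frac{\det A_t}{\det(A_t-\gamma g_tg_t^\top)}
=-\frac1\gamma\log\bigl(1-\gamma\|g_t\|_{A_t^{-1}}^2\bigr)\ge\|g_t\|_{A_t^{-1}}^2.
\]
Thus the final potential is at least $\sum_t\|g_t\|_{A_t^{-1}}^2$. Using $\sum_jc_j/d_j\le U$ and \eqref{eq:U2}, we obtain
\begin{equation}\label{eq:stab}
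\sum_t\|g_t\|_{A_t^{-1}}^2\le\Psi(S_T,0,D_T)+17U.
\end{equation}

To bound the remaining determinant, let $d_j'=\max\{d_j,\sigma_j/\eta\}$, where $d_j$ is the final value. If $d_j'>d_j$, then $\sigma_j>\eta\delta$, so $\eta^2d_j'=\eta\sigma_j=\min\{\eta\sigma_j,\sigma_j^2/\delta\}$. Hence $\eta^2\tr(D'-D_T)\le\res(L)$. Let $\mu_1\ge\mu_2\ge\cdots$ be the squared singular values of $Z(D')^{-1/2}$. Then $\mu_1\le\|Z\|_\op^2/\delta$, and the Eckart--Young theorem gives
\[
\sum_{i>r}\mu_i\le\|(Z-L)(D')^{-1/2}\|_\Fr^2=\sum_j\frac{\sigma_j^2}{d_j'}\le\res(L).
\]
Apply \eqref{eq:convex} with $c=0$, noting that $\Phi_{jj}\le\eta^2d_j^2$ and $S_T^\top S_T\preceq Z^\top Z$:
\begin{equation}\label{eq:logdet}
\Psi(S_T,0,D_T)\le\frac1\gamma\sum_i\log(1+\gamma\mu_i)+\res(L)
\le\frac r\gamma\log\Bigl(1+\frac{\gamma\|Z\|_\op^2}\delta\Bigr)+2\res(L).
\end{equation}

\paragraph{Combining the estimates.}
Inequalities \eqref{eq:U2}, \eqref{eq:stab}, and \eqref{eq:logdet} give
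\begin{align*}
\tr(D_T-\delta I)&\le\frac{16}{\eta^2}\Bigl(\frac r\gamma+\res(L)\Bigr),\\
\sum_t\|g_t\|_{A_t^{-1}}^2&\le\frac r\gamma\log\Bigl(1+\frac{\gamma\|Z\|_\op^2}\delta\Bigr)+36\Bigl(\frac r\gamma+\res(L)\Bigr).
\end{align*}
Substituting into \eqref{eq:md} proves \eqref{eq:main}. The clipped method has $\|x_t\|_\infty\le2\eta$, so $\Delta\le3\eta$ when $\|u\|_\infty\le\eta$.
\end{proof}

\subsection{Proof of the tuning-free bound}
\label{app:free}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Run one copy of clipped ResAdaGrad with $\eta=1$ for each pair
\[
\gamma\in\bigl\{2^{-i}/10:0\le i\le\lceil\log_2T\rceil\bigr\},\qquad
\delta\in\bigl\{2^i/n:0\le i\le\lceil\log_2(nT)\rceil\bigr\}.
\]
Let $J$ be the number of copies. Each copy has iterates $y_t\in[-2,2]^n$ and a wealth $w_t$, with $w_1=1/J$. Learner plays $x_t=\sum\gamma w_ty_t$, summed over the copies. Each copy then computes
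\[
a_t=\langle g_t,y_t\rangle,\qquad w_{t+1}=w_t(1-\gamma a_t),\qquad\theta_t=1+2\gamma a_t,
\]
and is updated with the gradient $\theta_tg_t$. Since $|\gamma a_t|\le1/5$, the wealths stay positive and $\theta_t^2\le2$. The total wealth falls by $\langle g_t,x_t\rangle$ in round $t$. So, for the final wealth $w=w_{T+1}$ of any one copy,
\begin{equation}\label{eq:wealth}
\sum_t\langle g_t,x_t\rangle\le1-w.
\end{equation}
This settles $u=0$. Otherwise put $s=\|u\|_\infty$, $v=u/s$, and $b_t=\langle g_t,v\rangle$.

\paragraph{One copy.}
Since $\theta_t^2\le2$,
\[
(a_t+\gamma a_t^2)-(b_t+\gamma b_t^2)=\theta_t(a_t-b_t)-\gamma(a_t-b_t)^2
\le\theta_t(a_t-b_t)-\tfrac\gamma2\theta_t^2(a_t-b_t)^2.
\]
The copy's gradient matrix is $\Theta Z$, where $\Theta=\diag(\theta_1,\dots,\theta_T)$. Apply Theorem~\ref{thm:main} to it, with comparator $v$ and low-rank matrix $\Theta L$. Column $j$ of $\Theta(Z-L)$ has norm at most $\sqrt8\max\{\|Ye_j\|_2,\|Re_j\|_2\}$, and $\gamma\|\Theta Z\|_\op^2/\delta\le nT$. The sum over $t$ of the last display is therefore at most
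\[
\Lambda:=\frac\delta2\|v\|_2^2+\frac r{2\gamma}\log(1+nT)+90\Bigl(\frac r\gamma+\frac{8\|Y\|_\Fr^2}\delta+3\|R\|_{2,1}\Bigr).
\]
The inequality $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$ gives $\log(Jw)\ge-\gamma\sum_t(a_t+\gamma a_t^2)$. Hence
\[
-\sum_tb_t\le\gamma\|Zv\|_2^2+\Lambda+\gamma^{-1}\log(Jw).
\]
Multiply by $s$ and add \eqref{eq:wealth}. Since $\frac s\gamma\log(Jw)-w\le\frac s\gamma\log(Js/\gamma)$ and $1/\gamma\le20T$, there is an absolute constant $C'$ such that
\[
\regret_T(u)\le1+C's\Bigl(\gamma\|Zv\|_2^2+\frac K\gamma+\delta\|v\|_2^2+\frac{\|Y\|_\Fr^2}\delta+\|R\|_{2,1}\Bigr)
\]
for every pair $(\gamma,\delta)$ in the grid.

\paragraph{The best copy.}
The value $\sqrt K/\|Zv\|_2$, possibly infinite, is at least $1/\sqrt T$. So it either exceeds $1/10$ or lies within a factor of two of a grid value of $\gamma$. In either case some grid value makes $\gamma\|Zv\|_2^2+K/\gamma\le3\sqrt K\|Zv\|_2+10K$.

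We may assume $\|Y\|_\Fr\le\sqrt T$, since otherwise the decomposition $(0,Z,0)$ gives a smaller bound. As $1\le\|v\|_2^2\le n$, the value $\|Y\|_\Fr/\|v\|_2$ either is below $1/n$ or lies within a factor of two of a grid value of $\delta$. In either case some grid value makes $\delta\|v\|_2^2+\|Y\|_\Fr^2/\delta\le3\|v\|_2\|Y\|_\Fr+1$. Substituting these two values and $u=sv$ completes the proof.
\end{proof}

\subsection{Proof of the computational result}
\label{app:time}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $s_j$ be column $j$ of $S$. Along with the state, we store $H=M^{-1}$, a matrix $N$ satisfying
\begin{equation}\label{eq:inv}
N\preceq H,\qquad\Gamma:=2N-H\succ0,
\end{equation}
the inverse $\Gamma^{-1}$, and the numbers $\hat q_j=c_j+s_j^\top Ns_j$. Then $\hat q_j\le q_j\le2\hat q_j$, and the memory is $O(nk)$. The entries of $D$ will change only by doubling.

\paragraph{Doubling an entry.}
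Doubling $d_j$ subtracts $\gamma s_js_j^\top/(2d_j)$ from $M$. By Sherman--Morrison the new inverse is $H^+=H+ww^\top$, with $w$ computable in time $O(k^2)$. Before replacing $H$, repeat the following \emph{correction} while $a:=w^\top\Gamma^{-1}w\ge1$:
\[
y=\Gamma^{-1}w,\qquad\Xi=H^+-N,\qquad p=\frac{\Xi y}{\sqrt{y^\top\Xi y}},\qquad N\leftarrow N+pp^\top.
\]
Updating $\Gamma^{-1}$ and all the $\hat q_j$ after a correction takes time $O(nk)$.

Before a correction, $y^\top(N-\Xi)y=y^\top(\Gamma-ww^\top)y=a-a^2\le0$. So $y^\top\Xi y\ge y^\top Ny>0$, and Cauchy--Schwarz gives
\[
pp^\top\preceq\Xi,\qquad p^\top N^{-1}p\ge\frac{\langle p,y\rangle^2}{y^\top Ny}=\frac{y^\top\Xi y}{y^\top Ny}\ge1.
\]
A correction thus preserves $N\preceq H^+$ and $\Gamma\succ0$, and at least doubles $\det N$. The loop therefore ends, and then $\Gamma-ww^\top\succ0$. Replacing $H$ by $H^+$ and updating $\Gamma^{-1}$ restores \eqref{eq:inv} in time $O(k^2)$.

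\paragraph{Appending a row.}
First double each $d_j$ until $\eta d_j\ge|g_{t,j}|$. Then $\gamma\|g_t\|_{D^{-1}}^2\le\gamma\eta\|g_t\|_1\le1$. Once $g_t$ is appended, $S^\top S\succeq g_tg_t^\top$, so monotonicity gives
\[
\Phi\succeq\frac{g_tg_t^\top}{1+\gamma\|g_t\|_{D^{-1}}^2}\succeq\frac12g_tg_t^\top.
\]
An entry that was just doubled has $\eta d_j<2|g_{t,j}|$, so it satisfies \eqref{eq:lower}. The other entries still satisfy \eqref{eq:lower} by Lemma~\ref{lem:state}. We may therefore regard these doublings as part of the Balance in step~2.

Let $b=\gamma SD^{-1}g_t$, computed with the old $S$. The Schur complement $\pi=1+\gamma\|g_t\|_{D^{-1}}^2-b^\top Hb$ lies in $(0,2]$, and appending multiplies $\det M$ by $\pi$. Let $V$ be the identity matrix with its last column replaced by $v=\pi^{-1/2}(-Hb,1)$. Block inversion shows that the new $H$ is $V\diag(H,1)V^\top$. Apply the same map to $N$, and hence to $\Gamma$. This preserves \eqref{eq:inv} and the ratio $\det H/\det N$. It adds $\langle v,s_j\rangle^2$ to $\hat q_j$, where $s_j$ is the new column. All of this, including the update of $\Gamma^{-1}$, takes time $O(nk)$.

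\paragraph{Shrink and Balance.}
After a Shrink, recompute $H$, set $N=H$, and recompute $\Gamma^{-1}$ and the $\hat q_j$. Together with the Shrink itself, this takes time $O(nk^2)$.

To balance, double any $d_j$ with $\hat q_j>\eta^2d_j^2/2$ until none remains. Each such doubling preserves \eqref{eq:lower}, and at the end \eqref{eq:upper} holds because $q_j\le2\hat q_j$. The list of offending indices is rebuilt in time $O(n)$ whenever the $\hat q_j$ change.

\paragraph{Counting the operations.}
By \eqref{eq:lower} and $q_j\le(G_T)_{jj}$, we always have $d_j\le\max\{\delta,\sqrt8\|Z\|_\Fr/\eta\}$. So there are $O(n\log(2+\|Z\|_\Fr/(\eta\delta)))$ doublings, each costing $O(k^2)$ apart from its corrections.

The quantity $\log_2(\det H/\det N)$ starts at zero and is nonnegative between operations. Only doublings raise it, by the amount that they lower $\log_2\det M$, and each correction lowers it by at least one. In turn, $\log_2\det M$ starts at zero, is nonnegative, and is raised only by appending, by at most one per round. So there are at most $T$ corrections.

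At most $T/\ell$ Shrink operations have $\rho=\lambda_\ell$. Each of the others lowers $\gamma\tr(SD^{-1}S^\top)$ by at least $\ell/2$. This trace is raised only by appending, by at most one per round. So there are at most $3T/\ell$ Shrink operations, at total cost $O(Tnk)$.

\paragraph{The iterates.}
For the squared $\ell_2$ regularizer, $x_{t+1}=(A_t+\lambda I)^{-1}(A_tx_t-g_t)$. By the Woodbury identity this takes time $O(nk)$, given $(I+\gamma S(D+\lambda I)^{-1}S^\top)^{-1}$. That matrix is maintained in the same way as $H$.

In the clipped method, each pass through \eqref{eq:clip} likewise takes time $O(nk)$. Let $m_t$ be the number of passes in round $t$ other than the last. We have $\|x_t\|_\infty\le2\eta$, $\gamma|\langle g_t,x_t\rangle|\le2$, and $\gamma\|g_t\|_{A_t^{-1}}^2\le1$. Lemma~\ref{lem:clip} with $u=0$, together with \eqref{eq:increment}, gives
\[
m_t+\gamma\|x_{t+1}\|_{A_t}^2\le\gamma\|x_t-A_t^{-1}g_t\|_{A_t}^2
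\le\gamma\|x_t\|_{A_{t-1}}^2+9+4\gamma\eta^2\tr(D_t-D_{t-1}).
\]
By \eqref{eq:U2} with $L=0$ and $r=0$, we have $\gamma\eta^2\tr(D_T-\delta I)\le16\gamma\eta\|Z\|_{2,1}\le16T$. Hence $\sum_tm_t\le73T$, and all passes together cost $O(Tnk)$.
\end{proof}

\subsection{Proofs for the examples}
\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:srht}]
Put $\kappa=k/n$ and condition on the rows that the SRHT selects. Then $P_{ij}=\epsilon_i\epsilon_jP^0_{ij}$, where the $\epsilon_i$ are independent uniform signs and $P^0$ is a projector with all diagonal entries equal to $\kappa$. In particular $\sum_i(P^0_{ij})^2=\kappa$.

Choose $j$ with $|u_j|=\|u\|_\infty$. Then $\Ex(Pu)_j^2\le\kappa\|u\|_\infty^2$. By Markov's inequality, $\|P^\perp u\|_\infty\ge\|u\|_\infty/2$ except with probability at most $4\kappa$.

Let $z_j$ be column $j$ of $Z$, and let $\hat z_j=z_j/\|z_j\|_2$, or zero if $z_j=0$. Put $\xi=\sum_{i,j}P_{ij}\langle z_i,\hat z_j\rangle$. Then $\|ZP^\perp\|_{2,1}\ge\sum_j\langle ZP^\perp e_j,\hat z_j\rangle=\|Z\|_{2,1}-\xi$, and
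\[
\Ex\,\xi^2\le\kappa^2\|Z\|_{2,1}^2+2\sum_{i<j}(P^0_{ij})^2\bigl(\|z_i\|_2^2+\|z_j\|_2^2\bigr)\le3\kappa\|Z\|_{2,1}^2.
\]
So $\|ZP^\perp\|_{2,1}\ge\|Z\|_{2,1}/2$ except with probability at most $12\kappa$.

Since $x_1=0$, the last term of \eqref{eq:comp} is at least $\sqrt2\,\|P^\perp u\|_\infty\|ZP^\perp\|_{2,1}$. Outside the two exceptional events, this is at least $\frac13\|u\|_\infty\|Z\|_{2,1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
The comparator's total loss is $-\sqrt T/3$, so it suffices to bound the gain $-\sum_t\langle g_t,x_t\rangle$ of each method. For a $b$-safe method put $w_t=b-\sum_{s<t}\langle g_s,x_s\rangle$. Then $w_{T+1}\ge0$. Also $\|x_t\|_\infty\le w_t$, since otherwise a gradient $\pm e_j$ in round $t$, followed by zeros, would violate safety.

\paragraph{The span method.}
Write $x_t=\sum_{s<t}\alpha_sg_s$. Coordinates $s$ and $s+T$ of $x_t$ differ by $\alpha_s/(3T)$, so $|\alpha_s|\le6Tw_t$. Since $|\langle g_s,u\rangle|\le2/(3\sqrt T)$, it follows that $|\langle u,x_t\rangle|\le4T^{3/2}w_t$. The conditional expected gain in round $t$ is therefore
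\[
\frac13\Bigl(\frac{\langle u,x_t\rangle}{n\sqrt T}-\frac{x_{t,t}}T\Bigr)\le\frac{5w_t}{3T}.
\]
Thus $\Ex\,w_{T+1}\le e^{5/3}b\le6b$, and the gain exceeds $24b$ with probability at most $1/4$.

\paragraph{The coordinatewise method.}
The restriction of this method to any set $\mathcal I$ of coordinates is $b$-safe, as one sees by setting the other gradient coordinates to zero. Define $w_t^{\mathcal I}$ accordingly.

For a single coordinate $j\le T$ we have $\sum_t|g_{t,j}|\le1/T$. So $w_{T+1}^{\{j\}}\le be^{1/T}\le b+2b/T$, and these $T$ coordinates gain at most $2b$ in total.

Let $\mathcal I_\pm=\{j>T:u_j=\pm1\}$. Let $\mathbb P$ be the uniform law of the signs, and let $\mathbb Q_\pm$ make them independent with mean $\pm1/\sqrt T$. Under $\mathbb Q_\pm$ the gradient coordinates in $\mathcal I_\pm$ have conditional mean zero, so $w_{T+1}^{\mathcal I_\pm}$ has mean $b$. Also
\[
\Ex_{\mathbb Q_\pm}\Bigl(\frac{d\mathbb P}{d\mathbb Q_\pm}\Bigr)^2=\Bigl(1-\frac1T\Bigr)^{-T}\le4.
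\]
By Cauchy--Schwarz, $\Ex_{\mathbb P}\bigl(w_{T+1}^{\mathcal I_\pm}\bigr)^{1/2}\le2\sqrt b$. Hence each of the two sets gains more than $255b$ with probability at most $1/8$.

With probability at least $1/2$, the two methods together therefore gain at most $24b+2b+510b=536b$.
\end{proof}

\end{document}
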